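# Scalar duality gaps under stable strong duality for convex set-valued optimization problems: A classification in finite dimensions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a finite-dimensional convex set-valued problem with $m\ge2$ objectives, ordered by a pointed closed convex cone with nonempty interior, and assume that stable strong duality holds. A weight is a *gap weight* if its scalarized problem has a duality gap under some linear perturbation. The qualifying condition of Dinh and Long excludes gap weights, and we determine how many there can be without it. The possible sets of strictly positive gap weights are exactly the countable sets when $m=2$, and exactly the analytic sets when $m\ge3$ (Theorems 1, 2). In particular, for $m\ge3$ there is a problem with three variables and one linear constraint for which the Lagrange dual and both Fenchel–Lagrange duals satisfy stable strong duality, although every scalarization has an infinite gap under some linear perturbation. The gap weights form a null set if the feasible set has dimension at most one. For semialgebraic data they have dimension at most $m-2$, and this bound is attained.

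**Keywords:** set-valued optimization, perturbation mapping, stable strong duality, linear scalarization, duality gap.

## 1. Introduction, Notation and Preliminaries

Let $X=\mathbb R^n$, $Y=\mathbb R^m$ and $Z$ be Euclidean spaces, with $n\ge1$ and $m\ge2$. Let $K\subset Y$ be a pointed closed convex cone and fix $e\in\operatorname{int}K$. Throughout, $\Phi:X\times Z\rightrightarrows Y$ is a *$K$-convex* perturbation mapping, meaning that $\{(x,z,y):y\in\Phi(x,z)+K\}$ is convex. Empty values play the role of $+\infty_Y$. The feasible set $A=\{x:\Phi(x,0)\ne\emptyset\}$ is assumed nonempty. For $L\in\mathcal L(X,Y)$, consider the pair

$$(P^L)\quad \operatorname{WInf}\bigcup_{x\in X}[\Phi(x,0)-Lx],\qquad\quad (D^L)\quad\operatorname{WSup}\bigcup_{T\in\mathcal L(Z,Y)}[-\Phi^*(L,T)].$$

*Stable strong duality* means strong duality for this pair for every $L$. Dinh and Long [1] derive it from the condition

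$$(CQ)\qquad \exists\,\hat x,\hat y:\quad \hat y\in\Phi(\hat x,z)+K\ \text{ for all }z\text{ near }0,$$

and apply it to three duals of a cone-constrained problem.

Conjugate duality of this kind is developed in [2, Chapter 7] and [3]. For vector-valued mappings, stable strong duality is characterized in [4] by an identity between epigraphs. For scalar problems, see [5]. In the lattice approach to set optimization, Hamel and Löhne [6] obtain strong duality under a Slater condition, together with strong duality for the scalarized problems. Condition $(CQ)$ likewise yields stable strong duality for every linear scalarization.

To see how far $(CQ)$ can be weakened, one should therefore know how much scalar duality is *necessary* for the conclusion of [1]. We answer this question for duality gaps. With two objectives, all but countably many scalarizations must have zero gap under every linear perturbation. With three or more objectives, not one of them need have this property. To our knowledge, neither statement is in the literature. Countable exceptional sets for two objectives also occur in [7], for a different property (uniqueness of the optimal objective vector) whose exceptional sets are null in every dimension.

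Section 2 translates stable strong duality into convex geometry. Section 3 derives the restrictions on gap weights. Section 4 constructs cone-constrained problems with prescribed gap weights.

### Weak infima and strong duality

For $\emptyset\ne N\subset Y$, the set $\operatorname{WInf}N$ is the boundary of $N+\operatorname{int}K$, or $\{-\infty_Y\}$ if $N+\operatorname{int}K=Y$. Also $\operatorname{WSup}N=-\operatorname{WInf}(-N)$. Infinite elements are treated as in [1]. Put

$$N_L=\{y-Lx:y\in\Phi(x,0)\},\qquad N_{L,T}=\{y-Lx-Tz:y\in\Phi(x,z)\}.$$

Then $N_L\subset N_{L,T}$, and the conjugate mapping is given by $-\Phi^*(L,T)=\operatorname{WInf}N_{L,T}$. Strong duality requires that the two values coincide and that each point of the dual value be attained. By weak duality [1, Theorem 2], this is equivalent to

$$\operatorname{WInf}N_L\subset\bigcup_T\operatorname{WInf}N_{L,T}.\tag{1}$$

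### Scalarizations and gap weights

The set of weights

$$W=\{w\in Y:\langle w,e\rangle=1,\ \langle w,k\rangle\ge0\ \ \forall k\in K\}$$

is compact and convex, of dimension $m-1$. Its relative interior $W^\circ$ consists of the strictly positive weights. We write $\partial W=W\setminus W^\circ$ and $W_0=e^\perp$. For $w\in W$, $a\in X$ and $\lambda\in Z$, set

$$\begin{aligned}
p(w,a)&=\inf\{\langle w,y\rangle-\langle a,x\rangle:y\in\Phi(x,0)\},\\
q(w,a,\lambda)&=\inf\{\langle w,y\rangle-\langle a,x\rangle-\langle\lambda,z\rangle:y\in\Phi(x,z)\},\\
d(w,a)&=\sup_\lambda q(w,a,\lambda).
\end{aligned}$$

Thus $p$ and $d$ are the primal and dual values of the scalarized problem perturbed by $a$, and $d\le p<+\infty$.

**Definition 1.** The set of *gap weights* is

$$\operatorname{Gap}(\Phi)=\{w\in W:d(w,a)<p(w,a)\text{ for some }a\in X\}.$$

A gap is *infinite* if $d(w,a)=-\infty<p(w,a)$.

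Under $(CQ)$, each scalar value function is convex and bounded above near $0$, so $\operatorname{Gap}(\Phi)=\emptyset$.

Below, "countable" includes "finite". A subset of a Euclidean space is *analytic* if it is a projection of a Borel set [8, §14]. We write $\operatorname{ri}$ and $\operatorname{rbd}$ for relative interior and relative boundary.

**Remark 1.** Theorems 3 and 5(i) of [1] are stated under convexlikeness, which is too weak because it is not preserved by linear perturbations. In the notation of [1], take

$$C=X=Z=\mathbb R,\quad S=\mathbb R_+,\quad F\equiv\{0\},\quad G(x)=\{\sqrt{|x|}-1\}.$$

The value of $F\times G$ at $0$ lies below all its other values, so the convexlikeness hypotheses hold. Also, $0$ is a Slater point. For $Lx=xe$, the primal value is $-e+\operatorname{bd}K$. However, $N_{L,T}$ contains $-xe+T(\sqrt x-1)$ for all $x>0$, so $\operatorname{WInf}N_{L,T}=\{-\infty_Y\}$ for every $T$. The proofs in [1] are valid for $K$-convex $\Phi$, which is the setting used here.

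## 2. A Geometric Representation of Stable Strong Duality

In the affine space $H_0=\operatorname{aff}W\times X\times\mathbb R$, consider

$$\begin{aligned}
Q&=\{(w,a,\beta):w\in W,\ \beta\le p(w,a)\},\\
Q_0&=\{(w,a,\beta):w\in W,\ \beta\le q(w,a,\lambda)\text{ for some }\lambda\}.
\end{aligned}$$

The functions $p$ and $q$ are concave and upper semicontinuous. Hence $Q$ is closed and convex, and $Q_0\subset Q$ is convex and $\sigma$-compact. Write $\pi(w,a,\beta)=w$.

A *gap point* is a point $(w,a,\beta)\in Q\setminus Q_0$ with $\beta<p(w,a)$. The image of the set of gap points under $\pi$ is $\operatorname{Gap}(\Phi)$.

**Definition 2.** A *flat* is an affine subspace of $H_0$. It is *regular* if $\pi$ is injective on it, and *vertical* if $(0,0,1)$ is one of its directions. For $j\ge1$, a flat $H$ is *$j$-good* if $\dim\pi(H)\ge j$ and every regular $j$-dimensional flat in $H$ that meets $Q$ also meets $Q_0$.

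The next lemma is a geometric form of the epigraph identity used in [1, 4].

**Lemma 1.** *Stable strong duality holds if and only if $H_0$ is $(m-1)$-good.*

*Proof.* The regular flats of dimension $m-1$ are the graphs of affine maps on $\operatorname{aff}W$. These are exactly the sets

$$V(L,y)=\{(w,L^*w,\langle w,y\rangle):w\in\operatorname{aff}W\}.$$

By separation from an open convex set, $V(L,y)$ meets $Q$ if and only if $y\notin N_L+\operatorname{int}K$. Similarly, it meets $Q_0$ if and only if $y\notin N_{L,T}+\operatorname{int}K$ for some $T$. Here one takes $\lambda=T^*w$ in one direction and $T=\langle\lambda,\cdot\rangle e$ in the other. It remains to show that (1) is equivalent to

$$y\notin N_L+\operatorname{int}K\ \Longrightarrow\ \exists\,T:\ y\notin N_{L,T}+\operatorname{int}K.\tag{2}$$

Both hold if $N_L+\operatorname{int}K=Y$. Otherwise, (2) implies (1) because $N_L\subset N_{L,T}$. Conversely, if $y\notin N_L+\operatorname{int}K$, then $y+te\in\operatorname{WInf}N_L$ for some $t\ge0$. By (1), this point lies outside some $N_{L,T}+\operatorname{int}K$, and then so does $y$. $\square$

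**Lemma 2.** *Let $H$ be a vertical $j$-good flat, and suppose that $P=H\cap Q$ contains a gap point $b$. Put $c=\dim H-\dim P$. Then*

(i) *$c<j$, and $\operatorname{aff}P$ is vertical and $(j-c)$-good;*

(ii) *$b\notin\operatorname{ri}P$.*

*Proof.* (i) The set $P$ contains a vertical half-line, so $\operatorname{aff}P$ is vertical. Also $\dim\pi(P)\ge j-c$.

Put $i=\max\{j-c,0\}$. Let $V\subset\operatorname{aff}P$ be a regular $i$-dimensional flat meeting $Q$, with $V=\{b\}$ if $i=0$. Enlarge $V$ by $j-i\le c$ directions of $H$, one at a time. Choose each new direction independent of the directions of $\operatorname{aff}P$ and of those already added, and such that $\pi$ remains injective.

Each of these two requirements excludes a proper linear subspace of the directions of $H$. For the first, this is because fewer than $c$ directions have been added. For the second, it is because $\dim\pi(H)\ge j$. A vector space is not the union of two proper subspaces, so the choice is possible.

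The resulting flat $V'$ is regular and $j$-dimensional, and $V'\cap\operatorname{aff}P=V$. It meets $Q_0$, and $V'\cap Q\subset P$. Therefore $V$ meets $Q_0$. This is impossible when $i=0$, and (i) follows.

(ii) By (i), the convex set $P\cap Q_0$ is nonempty. If it is dense in $P$, it contains $\operatorname{ri}P$ and we are done. Otherwise there are $b'\in P$ and an affine function $f$ with $f(b')<0$ and $f\ge0$ on $P\cap Q_0$.

Fix $x_0\in A$ and $y_0\in\Phi(x_0,0)$. The affine function

$$\tau(w,a,\beta)=\langle w,y_0\rangle-\langle a,x_0\rangle-\beta$$

is nonnegative on $Q$. Adding a small positive multiple of $\tau$ to $f$, we may assume that $f$ is nonconstant in the vertical direction. The level set of $f$ through $b'$ in $\operatorname{aff}P$ then projects onto $\pi(\operatorname{aff}P)$. Hence it contains a regular $(j-c)$-dimensional flat through $b'$. This flat misses $Q_0$, contrary to (i). $\square$

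## 3. Gap Weights of General Set-Valued Problems

We apply Lemma 2 successively to faces of $Q$, in a manner reminiscent of facial reduction [9].

We also use a result of Caravenna and Daneri [10]. They prove that, when Lebesgue measure is disintegrated along the projected faces of a convex function, the conditional measures are equivalent to the Hausdorff measures of the corresponding dimensions. We need the following consequence.

> **(CD)** Let $f$ be a finite convex or concave function on an open convex set $O\subset\mathbb R^k$, and let $E\subset O$ be analytic. Suppose that, for each affine function $\ell$ tangent to $f$ at a point of differentiability, $E$ meets $\Sigma_\ell=\{f=\ell\}$ in a set of zero $(\dim\Sigma_\ell)$-dimensional Hausdorff measure. Then $E$ is Lebesgue null.

To pass from $\mathbb R^k$ to $O$, extend $f$ from small balls. To pass from Borel to analytic sets, use inner regularity.

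**Theorem 1** (Necessary conditions). *Assume that $\Phi$ is $K$-convex and that stable strong duality holds.*

(i) *$\operatorname{Gap}(\Phi)$ is analytic.*

(ii) *If $m=2$, then $\operatorname{Gap}(\Phi)$ is countable.*

(iii) *If $K$ and the graph of $\Phi$ are semialgebraic, then $\operatorname{Gap}(\Phi)$ is semialgebraic of dimension at most $m-2$.*

(iv) *If $\dim A\le1$, then $\operatorname{Gap}(\Phi)$ is Lebesgue null in $\operatorname{aff}W$.*

*Proof.* The gap points form a Borel set, which gives (i). For a flat $H$, let $\mathcal G(H)$ be the image under $\pi$ of the set of gap points in $H$. By Lemma 1, $H_0$ is $(m-1)$-good.

*Step 1. Passing to faces.* Let $H$ be a vertical $j$-good flat containing a gap point, and put $P=H\cap Q$. By Lemma 2(i), after decreasing $j$ if necessary, we may assume that $H=\operatorname{aff}P$.

By Lemma 2(ii), each gap point $b\in P$ lies in a hyperplane $H'$ of $H$ that supports $P$. This hyperplane is vertical, because $b$ is interior to a vertical segment of $P$. There are two cases.

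- If $\dim\pi(H')<j$, then $\dim\pi(P)=j$ and $H'=H\cap\pi^{-1}(\pi(H'))$. Thus $\pi(H')$ supports $\pi(P)$, and $\pi(b)\in\operatorname{rbd}\pi(P)$.
- If $\dim\pi(H')\ge j$, then $H'$ is $j$-good. By Lemma 2(i), the face $P'=H'\cap P$ has dimension $\dim P-1-c$ for some $c<j$, and $\operatorname{aff}P'$ is vertical and $(j-c)$-good.

Let $\mathcal F_c$ be the family of faces arising in the second case with a given $c$. Let $R=\operatorname{rbd}\pi(P)$ if $\dim\pi(P)=j$, and $R=\emptyset$ otherwise. Then

$$\mathcal G(H)\subset R\ \cup\ \bigcup_{c=0}^{j-1}\ \bigcup_{P'\in\mathcal F_c}\mathcal G(\operatorname{aff}P').\tag{3}$$

*Step 2. Proof of (ii).* Here $j=1$, so $R$ has at most two points and only $c=0$ occurs. The relative interiors of the faces in $\mathcal F_0$ are disjoint nonempty open subsets of $\operatorname{rbd}P$. Hence $\mathcal F_0$ is countable. By (3) and induction on $\dim H$, the set $\mathcal G(H)$ is countable. Now take $H=H_0$.

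*Step 3. Proof of (iii).* By the Tarski–Seidenberg theorem, all the sets and families above are semialgebraic. We prove $\dim\mathcal G(H)\le j-1$ by induction on $\dim H$, using definable choice and the fiber dimension formula [11, Chapters 6 and 4].

The distinct members of $\mathcal F_c$ can be indexed by a semialgebraic set $\Theta_c$. Their relative interiors are disjoint subsets of $\operatorname{rbd}P$, so

$$\dim\Theta_c+(\dim P-1-c)\le\dim P-1.$$

Thus $\dim\Theta_c\le c$. By induction, the union over $\mathcal F_c$ in (3) has dimension at most $c+(j-c-1)=j-1$. The same bound holds for $R$. Taking $H=H_0$ gives (iii).

*Step 4. Proof of (iv).* Let $A\subset x_0+\mathbb Rx_1$ with $x_1\ne0$. Then

$$p(w,a)=\tilde p(w,\langle a,x_1\rangle)-\langle a,x_0\rangle$$

for a concave function $\tilde p$. Let $O$ be the interior of $\pi(Q)$ in $\operatorname{aff}W$. Since $\pi(Q)$ is convex, $\pi(Q)\setminus O$ is null.

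For $w\in O$, let $t_-(w)\le t_+(w)$ be the endpoints of the interval $\{t:\tilde p(w,t)>-\infty\}$. The function $t_-$ is convex and $t_+$ is concave. Each is either finite throughout $O$ or infinite throughout $O$.

A gap point $(w,a,\beta)$ with $w\in O$ and $t_-(w)<\langle a,x_1\rangle<t_+(w)$ would belong to $\operatorname{ri}Q$ [12, Theorem 6.8 and Lemma 7.3]. This is excluded by Lemma 2(ii). By symmetry, it suffices to assume that $t_+$ is finite and to show that the analytic set

$$E_+=\{w\in O:\text{ some gap point }(w,a,\beta)\text{ has }\langle a,x_1\rangle=t_+(w)\}$$

is null.

Let $\ell$ be tangent to $t_+$, and let $w\in E_+\cap\Sigma_\ell$. The corresponding gap point lies in the vertical $(m-1)$-good flat

$$H=\{(w',a,\beta)\in H_0:\langle a,x_1\rangle=\ell(w')\}.$$

The set $H\cap Q$ is affinely equivalent to the product of $\mathbb R^{n-1}$ with the hypograph of $w'\mapsto\tilde p(w',\ell(w'))$. Let $O_\ell$ be the domain of this concave function. In Lemma 2 we have $c=m-1-\dim O_\ell$. Its two parts therefore give $\dim O_\ell\ge1$ and $w\in\operatorname{rbd}O_\ell$.

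Since $\ell\ge t_+$ on $O$, we have $w\in O_\ell\cap O\subset\Sigma_\ell$. As $O$ is open, $\dim\Sigma_\ell\ge\dim O_\ell$. Hence $E_+\cap\Sigma_\ell$, being a subset of $\operatorname{rbd}O_\ell$, has zero $(\dim\Sigma_\ell)$-dimensional measure. By (CD), $E_+$ is null. $\square$

## 4. Cone-Constrained Problems with Prescribed Gap Weights

Let $X=\mathbb R^2\times\mathbb R$, with points $x=(\xi,s)$. We consider

$$(CSP)\qquad\operatorname{WInf}\bigcup F(\xi,s)\quad\text{subject to }s\le0.$$

This is the model of [1] with $C=X$, $G(\xi,s)=\{s\}$ and $S=\mathbb R_+$. The three perturbation mappings of [1] are empty when $s+z>0$, and otherwise are

$$\Phi_1(x,z)=F(x),\qquad\Phi_2(x,x',z)=\Phi_3(x,x',x'',z)=F(x+x').$$

They give the Lagrange dual $(CSD^1)$ and the Fenchel–Lagrange duals $(CSD^2)$ and $(CSD^3)$.

**Theorem 2** (Realization). *Let $E\subset W^\circ$ be countable if $m=2$, and analytic if $m\ge3$. There is a mapping $F:\mathbb R^3\rightrightarrows Y$ with closed convex graph and domain $\mathbb R^2\times\mathbb R_+$ such that, for $i=1,2,3$:*

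(i) *stable strong duality holds for $(CSP)$–$(CSD^i)$;*

(ii) *$\operatorname{Gap}(\Phi_i)=E\cup\partial W$, and each of these weights has an infinite gap under some linear perturbation;*

(iii) *for every other weight and every linear perturbation, the scalar gap is zero and the dual value is attained.*

The proof prescribes $Q$ and $Q_0$ first and then recovers $F$. We prepare two auxiliary results.

**Lemma 3.** *Let $\Omega$ be a compact convex subset of a Euclidean space, and let $B$ be a $G_\delta$ set of extreme points of $\Omega$. There is a lower semicontinuous convex function $g_0:\Omega\to[0,+\infty]$ that is infinite exactly on $B$.*

*Proof.* Write $B=\bigcap_iU_i$ with $U_i$ open and decreasing, and put $f_r=\sum_{i\le r}\mathbf 1_{U_i}$. The set $\{(u,t):u\in\Omega,\ f_r(u)\le t\le r\}$ is compact, and so is its convex hull. The lower boundary of this hull is a lower semicontinuous convex function $g_r$ with $0\le g_r\le f_r$. At extreme points of $\Omega$ we have $g_r=f_r$. Take $g_0=\sup_{r\ge1}g_r$. $\square$

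Let $b\in W\times\mathbb R^2$, let $U$ be a linear subspace of $W_0\times\mathbb R^2$, let $\nu\in U$ be a unit vector, and let $\rho\ge0$. Define the *dome*

$$\Delta(b,U,\nu,\rho)=\{(b+h,\beta):h\in U,\ \beta\ge0,\ |h|^2+\beta^2\le2\rho\langle\nu,h\rangle\}.$$

It is a half-ball with $(b,0)$ on its rim. All its points satisfy $|h|\le2\rho$, and all except $(b,0)$ satisfy $\langle\nu,h\rangle>0$. Let $\mathbb D$ be the closed unit disk of $\mathbb R^2$.

**Proposition 1.** *Let $\Gamma\subset W\times\mathbb R^2\times\mathbb R_+$ be a compact set containing $W\times\frac12\mathbb D\times\{0\}$. Let $B\subset W^\circ\times\mathbb R^2$ be a $G_\delta$ set such that each $b\in B$ has the following properties.*

(a) *If a convex combination of points of $\Gamma$, with positive coefficients, has the form $(b,\beta)$, then all these points equal $(b,0)$.*

(b) *For every linear map $M:W_0\to\mathbb R^2$, there are $v\in W_0$ and a dome $\Delta(b,U,\nu,\rho)\subset\Gamma$ with $\rho>0$ such that $h=(v,Mv)$ belongs to $U$ and $\langle\nu,h\rangle>0$.*

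*Then the conclusions of Theorem 2 hold with $E$ equal to the projection of $B$ to $W$.*

*Proof. Step 1. Definition of $F$.* Let $\Omega$ be the projection of $\operatorname{conv}\Gamma$ to $W\times\mathbb R^2$, and put

$$\varphi(w,a)=\max\{\beta:(w,a,\beta)\in\operatorname{conv}\Gamma\}.$$

This function is bounded, concave and upper semicontinuous on $\Omega$. By (b), $B\subset\Omega$. By (a), each $b\in B$ is extreme in $\Omega$ and satisfies $\varphi(b)=0$.

The function $\delta(w)=\operatorname{dist}(w,\partial W)$ is concave on $W$. Set

$$\theta(w,a)=\sqrt{\delta(w)}-\frac{|a|^2}{\delta(w)}\qquad(w\in W^\circ).$$

For $w\in\partial W$, set $\theta(w,0)=0$, and $\theta(w,a)=-\infty$ if $a\ne0$. Then $\theta$ is concave and upper semicontinuous, and it is locally Lipschitz on $W^\circ\times\mathbb R^2$.

With $g_0$ from Lemma 3, define on $\Omega$

$$g=g_0+1/\delta,\qquad\psi_0=\varphi+\theta,\qquad\psi_s=\psi_0-sg\quad(s>0).$$

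Extend each $\psi_s$, $s\ge0$, by $-\infty$ to $Y\times\mathbb R^2$. These functions are proper, concave, upper semicontinuous and bounded above, and they have bounded domains. For $s>0$ the domain of $\psi_s$ is

$$\Omega_0=\big(\Omega\cap(W^\circ\times\mathbb R^2)\big)\setminus B,$$

which contains $\operatorname{ri}\Omega$. Moreover,

$$\operatorname{dom}\psi_0\setminus\Omega_0=B\cup(\partial W\times\{0\}).\tag{4}$$

Let $F(\xi,s)=\emptyset$ for $s<0$. For $s\ge0$, let

$$F(\xi,s)=\{y:\langle w,y\rangle\ge\langle a,\xi\rangle+\psi_0(w,a)-s\,g(w,a)\ \ \forall(w,a)\in\Omega_0\}.$$

The graph of $F$ is an intersection of closed half-spaces. For $s\ge0$, the value $F(\xi,s)$ contains all large multiples of $e$.

*Step 2. Computation of $Q$ and $Q_0$.* Fix $s\ge0$ and consider the finite function

$$\chi(y,\xi)=\sup_{w,a}\,[\psi_s(w,a)+\langle a,\xi\rangle-\langle w,y\rangle].$$

We have $y\in F(\xi,s)$ if and only if $\chi(y,\xi)\le0$. For $s=0$, this uses concavity to extend the defining inequalities from $\operatorname{ri}\Omega$ to $\operatorname{dom}\psi_0$. Also $\chi(y+te,\xi)=\chi(y,\xi)-t$. Hence, for $w\in\operatorname{aff}W$, the Fenchel–Moreau theorem gives

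$$\inf_{\xi,\ y\in F(\xi,s)}[\langle w,y\rangle-\langle a,\xi\rangle]
=\inf_{y,\xi}\,[\langle w,y\rangle-\langle a,\xi\rangle+\chi(y,\xi)]
=\psi_s(w,a).\tag{5}$$

Write a linear perturbation as $(a,\sigma)\in\mathbb R^2\times\mathbb R$. Feasibility forces $s=0$, so $p(w,(a,\sigma))=\psi_0(w,a)$.

Suppose that $(w,a)\notin\Omega_0$. Take $s=1$, $z=-1$ and $x'=x''=0$. By (5), $q=-\infty$ for every multiplier, for each of the three perturbation mappings.

Suppose that $(w,a)\in\Omega_0$. Choose $\lambda\ge\max\{0,\sigma+g(w,a)\}$. Use the multipliers $\lambda$ for $z$, $(a,\sigma-\lambda)$ for $x'=(\xi',s')$, and $0$ for $x''$. For $\Phi_1$, put $x'=0$. Since $-\lambda z\ge\lambda s$, the expression minimized in $q$ is at least

$$\langle w,y\rangle-\langle a,\xi+\xi'\rangle+(\lambda-\sigma)(s+s')\ \ge\ \psi_0(w,a)$$

for all $y\in F(x+x')$. Thus $q=p$ at this multiplier.

It follows that, for all three mappings,

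$$Q=\{(w,(a,\sigma),\beta):\beta\le\psi_0(w,a)\},\qquad Q_0=Q\cap\{(w,a)\in\Omega_0\}.\tag{6}$$

Together with (4), this proves (ii) and (iii).

*Step 3. Stable strong duality.* By Lemma 1, it suffices to consider the graph of an affine map $w\mapsto((a(w),\sigma(w)),\beta(w))$ that meets $Q\setminus Q_0$ over some $w_0$, and to show that it meets $Q_0$. Put $b=(w_0,a(w_0))$, and let $M$ be the linear part of $a(\cdot)$. We find $h=(v,Mv)$ and $\kappa>0$ such that, for all small $t>0$,

$$b+th\in\Omega_0,\qquad\psi_0(b+th)\ge\psi_0(b)+\kappa\sqrt t.\tag{7}$$

Since $\beta(w_0+tv)\le\psi_0(b)+O(t)$, the graph then meets $Q_0$ by (6). By (4), there are two cases.

If $b\in B$, take $v$ from (b). For small $t>0$ we have $b+th\in\Omega$ and

$$\varphi(b+th)\ge\big(2\rho t\langle\nu,h\rangle-t^2|h|^2\big)^{1/2}.$$

These points lie in $W^\circ\times\mathbb R^2$ and are not extreme in $\Omega$, so they belong to $\Omega_0$. Since $\varphi(b)=0$ and $\theta$ is Lipschitz near $b$, (7) follows.

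If $b=(w_0,0)$ with $w_0\in\partial W$, take $v=w_1-w_0$ with $w_1\in W^\circ$. For small $t>0$,

$$b+th\in W^\circ\times\operatorname{int}\tfrac12\mathbb D\subset\operatorname{ri}\Omega.$$

Concavity gives $\delta(w_0+tv)\ge t\delta(w_1)$ and $\varphi(b+th)\ge\varphi(b)-O(t)$. The first inequality yields $\theta(b+th)\ge\sqrt{t\delta(w_1)}-O(t)$. As $\theta(b)=0$, (7) follows again. $\square$

We now choose domes that make each point of $B$ a lexicographic extremum of $\Gamma$. The underlying idea is that of a semispace [13], a convex set that omits a point but meets every line through it.

*Proof of Theorem 2. The case $m\ge3$.* Let $\mathcal C$ be a Cantor subset of the unit circle. The analytic set $E$ is the projection of a $G_\delta$ subset of $W\times\{0,1\}^{\mathbb N}$, and this compact product is a continuous image of $\mathcal C$ [8, (14.3) and (4.18)]. Hence there are a continuous map $\gamma:\mathcal C\to W$ and a $G_\delta$ set $\Lambda\subset\mathcal C$ with $\gamma(\Lambda)=E$.

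Choose orthonormal vectors $v_1,v_2\in W_0$. For $u\in\mathcal C$, put $b_u=(\gamma(u),u)$ and $\rho_u=\frac14\min\{1,\delta(\gamma(u))\}$, and define

$$\begin{aligned}
\Delta_1(u)&=\Delta\big(b_u,\ W_0\times\mathbb R^2,\ (0,-u),\ \rho_u\big),\\
\Delta_2(u)&=\Delta\big(b_u,\ W_0\times\{0\},\ (v_1,0),\ \rho_u\big),\\
\Delta_3(u)&=\Delta\big(b_u,\ \mathbb Rv_2\times\{0\},\ (v_2,0),\ \rho_u\big).
\end{aligned}$$

Let $\Gamma$ be the union of all these domes and $W\times\frac12\mathbb D\times\{0\}$. It is compact by continuity, and it lies in $W\times\mathbb R^2\times\mathbb R_+$ by the choice of $\rho_u$. The map $u\mapsto b_u$ is a homeomorphism onto a compact set. Thus $B=\{b_u:u\in\Lambda\}$ is a $G_\delta$ set, and its projection is $E$. Fix $u\in\Lambda$, so that $\rho_u>0$.

*Verification of (a).* On any dome $\Delta_1(u')$ we have

$$|a|^2\le1-2(1-\rho_{u'})\langle\nu,h\rangle,$$

so $|a|<1$ except at $(b_{u'},0)$. Hence $\langle u,a\rangle\le1$ on $\Gamma$, with equality exactly on $\Delta_2(u)\cup\Delta_3(u)$. On this union, $\langle v_1,w\rangle$ is minimal exactly on $\Delta_3(u)$. On $\Delta_3(u)$, the function $\langle v_2,w\rangle$ is minimal only at $(b_u,0)$. Applying these three functionals in turn to a convex combination gives (a).

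*Verification of (b).* If $\langle u,Mv\rangle\ne0$ for some $v$, choose the sign of $v$ to make this number negative and use $\Delta_1(u)$. Otherwise $M$ has rank at most one, so $\ker M$ has codimension at most one in $W_0$. If $\ker M$ contains a vector $v$ with $\langle v_1,v\rangle>0$, use $\Delta_2(u)$. If it does not, then $\ker M=W_0\cap v_1^\perp$, and we use $v=v_2$ and $\Delta_3(u)$.

*The case $m=2$.* Write $E=\{w_j:j\in J\}$ with $J\subset\{1,2,\dots\}$, and let $v_1$ be a unit vector of $W_0$. Put $u_j=(\cos\frac1j,\sin\frac1j)$ for $j\ge1$, and $u_\infty=(1,0)$. For $j\in J$, put $b_j=(w_j,u_j)$ and choose $\rho_j$ with

$$0<2\rho_j<\min\Big\{\delta(w_j),\ 1-\sup_{i\ge1,\ i\ne j}\langle u_i,u_j\rangle\Big\}.$$

Let $\Gamma$ be the union of $W\times(\frac12\mathbb D\cup\{u_\infty\})\times\{0\}$ and the domes

$$\Delta_1(j)=\Delta\big(b_j,\ W_0\times\mathbb R^2,\ (0,-u_j),\ \rho_j\big),\qquad
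\Delta_2(j)=\Delta\big(b_j,\ W_0\times u_j^\perp,\ (v_1,0),\ \rho_j\big).$$

If $J$ is infinite then $\rho_j\to0$, so $\Gamma$ is compact in all cases. The set $B=\{b_j:j\in J\}$ is relatively closed in the open set $\{a\ne u_\infty\}$, and is therefore a $G_\delta$ set.

By the choice of the radii, $\langle u_j,a\rangle\le1$ on $\Gamma$, with equality exactly on $\Delta_2(j)$. On that dome, $\langle v_1,w\rangle$ is minimal only at $(b_j,0)$. This gives (a). For (b), use $\Delta_1(j)$ with one of $v=\pm v_1$ if $\langle u_j,Mv_1\rangle\ne0$, and use $\Delta_2(j)$ with $v=v_1$ otherwise.

In both cases, Proposition 1 completes the proof. $\square$

Combining Theorems 1 and 2 gives the classification.

**Corollary 1.** *Fix $K$. As $\Phi$ ranges over the feasible finite-dimensional $K$-convex perturbation mappings with stable strong duality, the sets $\operatorname{Gap}(\Phi)\cap W^\circ$ are exactly the countable subsets of $W^\circ$ if $m=2$, and exactly the analytic subsets of $W^\circ$ if $m\ge3$. For $m\ge3$, it can happen that $\operatorname{Gap}(\Phi)=W$.*

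**Remark 2.** (a) Let $m\ge3$. No qualifying condition that forces even one scalarization to have zero gap under all linear perturbations can be necessary for the conclusions of Theorems 3–5 of [1]. For $m=2$, this scalar property is necessary outside a countable set of weights.

(b) The example with $\operatorname{Gap}(\Phi)=W$ already exists for $m=3$ and $\dim A=2$. By Theorem 1(ii) and (iv), neither number can be lowered, even if one asks only for a set of gap weights of positive measure. By Theorem 1(iii), no such example has semialgebraic data.

(c) For every semialgebraic $K$, the bound in Theorem 1(iii) is attained by strictly positive weights. Let $W'\subset W^\circ$ be a closed ball of $\operatorname{aff}W$. Run the proof of Proposition 1 with $W'$ in place of $W$, taking $\Gamma=W'\times\frac12\mathbb D\times\{0\}$, $B=\emptyset$ and $g_0=0$. The resulting $F$ is semialgebraic. Since (5) holds on all of $\operatorname{aff}W$, the sets $Q$ and $Q_0$ are the same for $W$ as for $W'$. Thus stable strong duality holds for $K$, and the gap weights form the $(m-2)$-dimensional sphere $\partial W'$.

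## References

[1] Dinh N, Long DH. Stable strong duality for a class of cone-constrained set-valued optimization problems: A perturbation approach. *Sci. Tech. Dev. J.*, 2023; **26**(3), 2987–2995.

[2] Boţ RI, Grad SM, Wanka G. Duality in Vector Optimization. Berlin: Springer; 2009.

[3] Hernández E, Löhne A, Rodríguez-Marín L, Tammer C. Lagrange duality, stability and subdifferentials in vector optimization. *Optimization*, 2013; **62**(3), 415–428.

[4] Dinh N, Long DH. A perturbation approach to vector optimization problems: Lagrange and Fenchel–Lagrange duality. *J. Optim. Theory Appl.*, 2022; **194**, 713–748.

[5] Burachik RS, Jeyakumar V, Wu ZY. Necessary and sufficient conditions for stable conjugate duality. *Nonlinear Anal.*, 2006; **64**, 1998–2006.

[6] Hamel AH, Löhne A. Lagrange duality in set optimization. *J. Optim. Theory Appl.*, 2014; **161**, 368–397.

[7] Klemenc J, Scagliotti A. Trade-off invariance for weighted scalarizations in multi-objective optimization. arXiv:2606.24493, 2026.

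[8] Kechris AS. Classical Descriptive Set Theory. New York: Springer; 1995.

[9] Borwein JM, Wolkowicz H. Regularizing the abstract convex program. *J. Math. Anal. Appl.*, 1981; **83**, 495–530.

[10] Caravenna L, Daneri S. The disintegration of the Lebesgue measure on the faces of a convex function. *J. Funct. Anal.*, 2010; **258**, 3604–3661.

[11] van den Dries L. Tame Topology and O-minimal Structures. Cambridge: Cambridge University Press; 1998.

[12] Rockafellar RT. Convex Analysis. Princeton: Princeton University Press; 1970.

[13] Klee VL. The structure of semispaces. *Math. Scand.*, 1956; **4**, 54–64.
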